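\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\DG}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\TG}{\mathcal{T}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\Deal}{\textsc{Deal}}
\newcommand{\NoDeal}{\textsc{NoDeal}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SigmaTwoP}{\Sigma_2^{\mathsf{P}}}
\newcommand{\SwapAtomic}{\mathsf{SwapAtomic}}

\title{Cross-chain Swaps with Preferences:\\
A Short Proof of $\SigmaTwoP$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cross-chain swap, parties who do not trust each other trade assets
held on different blockchains. Chan, Chrobak and Lesani introduced a
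model in which each party partially orders its possible outcomes, and
proved that deciding whether a swap in this model has an atomic protocol
is $\SigmaTwoP$-complete. This paper gives a short proof of their
theorem. A counting argument removes the case analysis caused by
monotonicity of preferences. The reduction then needs only the incidence
graph of a formula, a cycle through its clauses, and some pendant
vertices. It also shows that hardness holds for strongly connected
digraphs with in-degrees and out-degrees at most six. The only results
used without proof are the liveness and safety of Herlihy's protocol and
the $\SigmaTwoP$-hardness of $\exists\forall\mathsf{3DNF}$.
\end{abstract}

%======================================================================
\section{Introduction}

A trade that spans several blockchains consists of separate transfers,
and no single ledger can make them succeed or fail together. Swap
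protocols protect the participants of such a trade.
Herlihy~\cite{Herlihy} described a trade by a digraph with a vertex for
each party and an arc for each transfer. For strongly connected digraphs
and one fixed pattern of preferences, he gave a protocol that is
\emph{atomic}: it completes the trade when everybody cooperates, it
protects honest parties, and no coalition profits from cheating.

Chan, Chrobak and Lesani~\cite{CCL} let each party supply its own
partial order on outcomes. The resulting \emph{swap systems} need not
have atomic protocols. They characterized the systems that do, and
proved that recognizing them, a problem called $\SwapAtomic$, is
$\SigmaTwoP$-complete.

Their hardness proof is long, largely because preferences are monotone.
A party always welcomes receiving more or paying less, so each preference
written into a gadget implies many others, and the unintended trades
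must be excluded arc by arc. The proof also needs a variant of
$\exists\forall\mathsf{DNF}$ with one existential literal per term,
several kinds of connecting vertices, and assignments in which a literal
and its negation may both be false.

This paper deals with monotonicity in a single step. We only write down
preferences between outcomes in which a party receives from exactly the
neighbors that it pays. A party that benefits from monotonicity then
receives more assets than it gives away. In a coalition trading on its
own, some other member would have to receive fewer assets than it gives
away, and no member agrees to that. So monotonicity can be ignored, and
what remains is a problem about choosing edges of an undirected graph.

For that problem a reduction with at most two vertices per variable and
per clause suffices. Its plan follows~\cite{CCL} and a reduction of
Peters~\cite{Peters} for hedonic games; Section~\ref{sec:related} says
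what is borrowed from each. The digraphs it produces are strongly
connected and have bounded degree. Thus the same construction also gives
the $\NP$-hardness result of~\cite{CCL} for strongly connected digraphs,
as well as hardness when all preference pairs are listed explicitly.

The sections proceed as follows.
\begin{itemize}
\item Section~\ref{sec:systems} recalls the model, and
Section~\ref{sec:herlihy} states what we use about Herlihy's protocol.
\item Section~\ref{sec:char} reproves the characterization
from~\cite{CCL}, so that no result of that paper is assumed.
\item Section~\ref{sec:menus} gives the counting argument.
\item Section~\ref{sec:sigma} proves $\SigmaTwoP$-completeness.
\end{itemize}

%======================================================================
\section{Swap Systems}
\label{sec:systems}

The model in this section is that of~\cite{CCL}.

\myparagraph{Swap Systems}
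Let $\DG=(V,A)$ be a weakly connected digraph without loops or parallel
arcs, in which each vertex has an incoming and an outgoing arc. Vertices
are \emph{parties}, and an arc $(u,v)$ is an asset that $u$ may hand to
$v$. An \emph{outcome} $\omega$ of $v$ consists of a set $\omega^{in}$ of
arcs entering $v$ and a set $\omega^{out}$ of arcs leaving $v$. The
outcome with all arcs of $v$ is $\Deal_v$, and the one with no arcs is
$\NoDeal_v$. A \emph{swap system} is such a digraph together with, for
each $v$, a partial order $\preceq$ on the outcomes of $v$ that satisfies
\begin{itemize}
\item[] (p.1) $\NoDeal_v\prec\Deal_v$;
\item[] (p.2) $\omega_1\preceq\omega_2$ whenever
$\omega_1^{in}\subseteq\omega_2^{in}$ and
$\omega_1^{out}\supseteq\omega_2^{out}$.
\end{itemize}
Here $\prec$ means ``$\preceq$ and not equal''. Each order is presented
by a list of pairs, its \emph{generators}. The relation
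$\omega\preceq\omega'$ holds exactly when a chain of zero or more steps
leads from $\omega$ to $\omega'$, where each step is a generator, the
pair in (p.1), or a pair of distinct outcomes from (p.2).

\myparagraph{Protocols}
A protocol prescribes the actions of every party. At the end of an
execution, each asset has either reached its recipient, in which case
its arc is \emph{triggered}, or stayed with its owner. The triggered
arcs determine everybody's outcome. As in~\cite{Herlihy,CCL}, protocols
may use smart contracts with hashed time-locks and signatures, and there
is a known bound on the duration of a step. A party that ignores the
protocol is free to keep each of its assets or to hand it directly to
the recipient.

\myparagraph{Properties}
Write $\mathbb{P}(v)$ for the outcome of $v$ when everybody follows
protocol $\mathbb{P}$. The protocol is \emph{atomic} if it has three
properties.
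\begin{itemize}
\item \emph{Liveness:} $\mathbb{P}(v)\succeq\Deal_v$ for every $v$.
\item \emph{Safety:} in every execution, each party $v$ that follows
$\mathbb{P}$ gets an outcome $\omega_v\succeq\NoDeal_v$.
\item \emph{Strong Nash equilibrium:} if everybody outside a set $Q$
follows $\mathbb{P}$, and each $v\in Q$ gets an outcome
$\omega_v\succeq\mathbb{P}(v)$, then $\omega_v=\mathbb{P}(v)$ for all
$v\in Q$.
\end{itemize}
The problem $\SwapAtomic$ asks whether a given swap system has an atomic
protocol.

%======================================================================
\section{Herlihy's Protocol}
\label{sec:herlihy}

Like~\cite{CCL}, we obtain protocols from Herlihy's construction. We
need only the following two guarantees, neither of which involves
preferences.

\begin{theorem}[{\cite[Theorems 4.7 and 4.9]{Herlihy}}]
\label{thm:herlihy}
Every strongly connected digraph with at least two vertices has a
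protocol with these properties.
\begin{itemize}
\item[(i)] If all parties follow it, then all arcs are triggered.
\item[(ii)] If a party follows it and one of its outgoing arcs is
triggered, then so are all its incoming arcs, whatever the other parties
do.
\end{itemize}
\end{theorem}

%======================================================================
\section{A Characterization by Stable Subgraphs}
\label{sec:char}

For a subgraph $\HG$ of $\DG$ and a vertex $v$ of $\HG$, let $\HG(v)$ be
the outcome formed by the arcs of $\HG$ at $v$. In particular,
$\DG(v)=\Deal_v$. Let $\GG$ be a spanning subgraph, that is, one with
vertex set $V$. A subgraph $\HG$ \emph{dominates} $\GG$ if
$\HG(v)\succeq\GG(v)$ for every vertex $v$ of $\HG$. It does so
\emph{strictly} if, moreover, $\HG(v)\ne\GG(v)$ for some vertex $v$ of
$\HG$. We call $\GG$ \emph{stable} if it is spanning, it dominates
$\DG$, and no subgraph of $\DG$ strictly dominates it.

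The next theorem is the characterization from~\cite{CCL}, where the
connectivity property is listed as a separate condition. The proof is a
condensed form of theirs.

\begin{theorem}
\label{thm:char}
A swap system has an atomic protocol if and only if it has a stable
subgraph. Every connected component of a stable subgraph is strongly
connected and has at least two vertices.
\end{theorem}

\begin{proof}
Let $\TG$ be a spanning subgraph, and let $\TG[U]$ be its subgraph
induced by $U\subseteq V$. We use the following fact twice:
\begin{quote}
$(*)$ If no arc of $\TG$ enters $U$ from outside, then $\TG[U]$
dominates $\TG$.
\end{quote}
It follows from (p.2), because the vertices of $U$ lose only outgoing
arcs.

We begin with the second statement. Let $\GG$ be stable. It has no
isolated vertex, since $\GG(v)\succeq\Deal_v\succ\NoDeal_v$. Given an
arc $(u,w)$ of $\GG$, let $U$ consist of $u$ and all vertices with a
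path to $u$ in $\GG$. By $(*)$ and stability, $\GG[U](u)=\GG(u)$, so
$w\in U$. Hence every arc of $\GG$ lies on a cycle of $\GG$, and the
components are strongly connected.

\smallskip
$(\Rightarrow)$
Given an atomic protocol, let $\GG$ be the spanning subgraph of arcs
triggered when everybody follows it. By liveness, $\GG$ dominates $\DG$.
Suppose that $\HG$ strictly dominates $\GG$. Let the parties of $\HG$
ignore the protocol and hand over exactly the assets in $\HG$, while the
others follow the protocol. By (p.2), each party $v$ of $\HG$ gets an
outcome at least as good as $\HG(v)$. This violates the strong Nash
property, so $\GG$ is stable.

\smallskip
$(\Leftarrow)$
Given a stable $\GG$, run the protocol of Theorem~\ref{thm:herlihy} on
each component of $\GG$, and let the owners keep all assets outside
$\GG$. If everybody conforms, each $v$ gets $\GG(v)\succeq\Deal_v$,
which is liveness.

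Now take any execution, and let $\TG$ be the spanning subgraph of its
triggered arcs. By Theorem~\ref{thm:herlihy}(ii) and (p.2), each
conforming party $v$ satisfies
\begin{equation}
\label{eq:conform}
v\text{ has no outgoing arc in }\TG,
\quad\text{or}\quad \TG(v)\succeq\GG(v).
\end{equation}
In both cases $\TG(v)\succeq\NoDeal_v$, which is safety.

Finally, let $U=\{v:\TG(v)\succeq\GG(v)\}$, and suppose that everybody
outside some set $Q\subseteq U$ conforms. By~\eqref{eq:conform}, parties
outside $U$ have no outgoing arcs in $\TG$. So $(*)$ gives
\[
\TG[U](v)\succeq\TG(v)\succeq\GG(v)\qquad\text{for all }v\in U.
\]
The two ends are equal because $\GG$ is stable. Thus $\TG(v)=\GG(v)$ for
all $v\in Q$, which is the strong Nash property.
\end{proof}

%======================================================================
\section{Menu Systems}
\label{sec:menus}

Let $\Gamma$ be a connected simple undirected graph with at least two
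vertices, and let $N(v)$ be the set of neighbors of $v$. Give each $v$ a
\emph{menu}: a family of non-empty subsets of $N(v)$, each with a
\emph{rank} in $\{0,1,2\}$. We require that $N(v)$ is on the menu and is
its only member of rank $0$.

These data define a \emph{menu system}. Its digraph $\DG$ has two
opposite arcs for each edge of $\Gamma$, so it is strongly connected.
Subgraphs of $\Gamma$ are viewed as subgraphs of $\DG$ in the same way.
A set $S\subseteq N(v)$ stands for the outcome consisting of the arcs in
both directions between $v$ and $S$. Thus $N(v)=\Deal_v$ and
$\varnothing=\NoDeal_v$. The generators of $v$ are all pairs $S\prec S'$
from its menu in which $S'$ has a higher rank than $S$.

\begin{lemma}
\label{lem:menu}
(a) Every menu system is a swap system.

(b) In a menu system, let $\GG$ be a spanning subgraph with each
$\GG(v)$ on the menu of $v$, and let $\HG$ be any subgraph of $\DG$ that
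dominates $\GG$. Then, for each vertex $v$ of $\HG$, either
$\HG(v)=\GG(v)$, or $\HG(v)$ is on the menu of $v$ and has a higher rank
than $\GG(v)$.
\end{lemma}

\begin{proof}
Define the \emph{surplus} of an outcome $\omega$ as
$|\omega^{in}|-|\omega^{out}|$, and give $\NoDeal_v$ rank $-1$. In a
chain, a (p.2)-step strictly increases the surplus. Every other step
joins two outcomes of surplus $0$ and strictly increases the rank.

(a) Only antisymmetry needs proof. A chain that returns to its start has
no (p.2)-step, as the surplus never decreases. All its steps therefore
increase the rank, so it has no steps at all.

(b) For each vertex $v$ of $\HG$, fix a chain from $\GG(v)$ to $\HG(v)$.
It starts at surplus $0$, so $\HG(v)$ has surplus at least $0$. The
surpluses of the outcomes $\HG(v)$ sum to $0$, because each arc of $\HG$
is counted once as incoming and once as outgoing. Hence they all equal
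$0$, and none of the chains has a (p.2)-step. Each chain thus starts on
the menu and can only move to menu members of higher rank.
\end{proof}

In particular, the subgraph $\HG$ in (b) is a subgraph of $\Gamma$, and
$\HG(v)$ is the set of neighbors of $v$ in it.

%======================================================================
\section{$\SigmaTwoP$-Completeness}
\label{sec:sigma}

The problem $\exists\forall\mathsf{3DNF}$ asks whether
$\exists\bfx\,\forall\bfy\,\beta(\bfx,\bfy)$ is true, where $\beta$ is
in disjunctive normal form with at most three literals per term. It is
$\SigmaTwoP$-complete~\cite{Stockmeyer}. We work with the negation of
$\beta$, and limit the occurrences of variables by the standard cycle of
implications~\cite{Tovey,Peters}.

\begin{lemma}
\label{lem:formula}
Deciding whether $\exists\bfx\,\forall\bfy\,\neg F(\bfx,\bfy)$ is true
is $\SigmaTwoP$-hard for formulas $F$ in conjunctive normal form such
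that
\begin{itemize}
\item there are at least three clauses;
\item each clause has at most three literals, on distinct variables;
\item each variable occurs in at most three clauses, and occurs both
positively and negatively.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\neg\beta$ in conjunctive normal form by De Morgan's laws.
Discard unused variables; if no variable remains, the instance is
trivial. For each variable $u$, with $k\ge1$ occurrences, replace these
occurrences by new $\bfy$-variables $u_1,\dots,u_k$, and add the $k+1$
two-literal clauses expressing
\[
u\to u_1,\quad u_1\to u_2,\quad\dots,\quad u_k\to u .
\]
These clauses hold exactly when all copies equal $u$. So, for each
assignment to $\bfx$, the new formula $F$ is satisfiable if and only if
$\neg\beta$ is. Each variable occurs once with each sign in its cycle
and at most once elsewhere, and the listed properties follow.
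\end{proof}

\begin{theorem}
\label{thm:main}
$\SwapAtomic$ is $\SigmaTwoP$-complete. It remains so for strongly
connected digraphs with in-degrees and out-degrees at most $6$, whether
the preferences are given by generators or by listing all pairs.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char}, the question is whether a stable subgraph
exists.

\myparagraph{Membership}
The question has the form ``is there a spanning $\GG$ dominating $\DG$
such that no $\HG$ strictly dominates $\GG$?'' It is therefore enough to
test $\omega\preceq\omega'$ in polynomial time. Consecutive (p.2)-steps
of a chain can be merged into one. After merging, a chain from $\omega$
to $\omega'$ visits only $\omega$, $\omega'$, $\NoDeal_v$, $\Deal_v$ and
outcomes named in the generators. So the test is a reachability question
in a digraph of polynomial size.

\myparagraph{The Reduction}
Let $F$ be as in Lemma~\ref{lem:formula}, with clauses $c_1,\dots,c_m$
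indexed modulo $m$. Let $X_j$ and $Y_j$ be the sets of $\bfx$-variables
and $\bfy$-variables of $c_j$. For a literal $\ell$, let $C(\ell)$ be
the set of clauses containing $\ell$. For each variable $u$, the sets
$C(u)$ and $C(\bar u)$ are non-empty and disjoint.

The graph $\Gamma$ has a vertex for each variable and each clause.
\begin{itemize}
\item Join each variable to the clauses in which it occurs.
\item Join the clauses in a cycle $c_1c_2\cdots c_mc_1$.
\item Attach a new pendant vertex $v'$, the \emph{helper} of $v$, to
each $v$ that is a $\bfy$-variable or a clause.
\end{itemize}
Every menu contains $N(v)$ with rank $0$. Helpers have nothing else on
their menus. The remaining members are as follows, where $x$ ranges over
$\bfx$ and $y$ over $\bfy$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
vertex & rank 1 & rank 2\\
\hline
$x$ & $C(x)$, \ $C(\bar x)$ & none\\
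\hline
$y$ & $\{y'\}$ & $C(y)$, \ $C(\bar y)$\\
\hline
$c_j$ & $\{c_j'\}\cup S$ & $\{c_{j-1},c_{j+1}\}\cup S$\\
 & for $S\subseteq X_j$ & for $\varnothing\ne S\subseteq X_j\cup Y_j$\\
\hline
\end{tabular}
\end{center}
The sets in each row are non-empty, distinct, and different from $N(v)$.
So we have a menu system, which is a swap system by
Lemma~\ref{lem:menu}(a). Its digraph is strongly connected. A clause has
at most $3+2+1=6$ neighbors, and every other vertex has at most $4$.
Each party thus has at most $4^6$ outcomes, and even the full lists of
preference pairs can be produced in polynomial time.

We show that $\exists\bfx\,\forall\bfy\,\neg F(\bfx,\bfy)$ is true if
and only if this system has a stable subgraph.

\smallskip
$(\Rightarrow)$
Let $\phi$ be an assignment to $\bfx$ for which $F(\phi,\bfy)$ is
unsatisfiable. Let the spanning subgraph $\GG$ consist of all edges at
helpers, together with the edges joining each $\bfx$-variable to the
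clauses that it satisfies under $\phi$. In $\GG$, helpers have rank $0$
and all other vertices have rank $1$. So $\GG$ dominates $\DG$.

Suppose that $\HG$ strictly dominates $\GG$. Say that a vertex $v$ of
$\HG$ \emph{moves} if $\HG(v)\ne\GG(v)$. By Lemma~\ref{lem:menu}(b),
$\HG$ is a subgraph of $\Gamma$, and every vertex that moves is a
$\bfy$-variable or a clause and has rank $2$ in $\HG$. Note that if an
edge of $\HG$ is not in $\GG$, then both its ends move.

Some vertex moves. If it is a $\bfy$-variable, it gains an edge to a
clause, so in any case some clause moves. A clause $c_j$ that moves
gains the edge to $c_{j+1}$. Hence all clauses move.

For each $\bfy$-variable $y$ that moves, make true the literal
$\ell\in\{y,\bar y\}$ with $\HG(y)=C(\ell)$. Set the other
$\bfy$-variables arbitrarily, and call this assignment $\psi$. Each
clause $c_j$ has rank $2$, so it is adjacent in $\HG$ to some variable
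$u$. If $u$ is an $\bfx$-variable, then $\HG(u)=\GG(u)$, so $u$
satisfies $c_j$ under $\phi$. If $u$ is a $\bfy$-variable, then the edge
$uc_j$ is not in $\GG$, so $u$ moves and satisfies $c_j$ under $\psi$.
Thus $F(\phi,\psi)$ is true, a contradiction. Therefore $\GG$ is stable.

\smallskip
$(\Leftarrow)$
Let $\GG$ be stable. Since $\GG$ dominates $\DG$, and each $\DG(v)$ is
on the menu of $v$, Lemma~\ref{lem:menu}(b) shows that each $\GG(v)$ is
on the menu of $v$. In particular, $\GG$ contains the edge at every
helper. No set of rank $2$ contains a helper, so all $\bfy$-variables
and clauses have rank at most $1$ in $\GG$. For each $\bfx$-variable
$x$, the outcome $\GG(x)$ is $N(x)$, $C(x)$ or $C(\bar x)$. We can
therefore choose $\ell\in\{x,\bar x\}$ with $\GG(x)\preceq C(\ell)$. Let
$\phi$ make the chosen literals true.

Suppose that $F(\phi,\psi)$ is true for some $\psi$. Let $\HG$ have the
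variables and the clauses as its vertices. Its edges are those of the
cycle of clauses, and those joining each variable to the clauses that it
satisfies under $(\phi,\psi)$. Then $\HG(x)\succeq\GG(x)$ for each
$\bfx$-variable $x$, by the choice of $\phi$. Every $\bfy$-variable has
rank $2$ in $\HG$, and so does every clause, because it is satisfied.
Hence $\HG$ strictly dominates $\GG$, a contradiction. So
$F(\phi,\bfy)$ is unsatisfiable.
\end{proof}

\emph{Comment:} Since $\NP\subseteq\SigmaTwoP$, Theorem~\ref{thm:main}
includes the $\NP$-hardness of $\SwapAtomic$ on strongly connected
digraphs, which is proved by separate reductions in~\cite{CCL}.

%======================================================================
\section{Related Works}
\label{sec:related}

The closest work is that of Chan, Chrobak and Lesani~\cite{CCL}, to whom
the model, the characterization and the $\SigmaTwoP$-completeness
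theorem are due. We know of no other proof of that theorem. We keep
their overall plan: the proposed trade fixes the existential variables,
and a deviation chooses the universal ones and needs the consent of
every term. Forcing arcs by means of a party without generators is also
their device. Their $\SigmaTwoP$-hardness construction is not strongly
connected and has vertices of unbounded degree. They state that their
hardness results survive explicit listing of preferences, and sketch the
required degree reduction for $\NP$-hardness.

Stability as used here is a form of the strict core from cooperative
game theory. Woeginger~\cite{Woeginger} proved that non-emptiness of the
core is $\SigmaTwoP$-complete for additive hedonic games.
Peters~\cite{Peters} proved the same for the strict core, even at
bounded degree. His reduction arranges the clauses in a cycle and gives
each one a private helper, and we take both features from it.
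Lemma~\ref{lem:formula} is a minor variant of his Proposition~1, and its
cycle of implications goes back to Tovey~\cite{Tovey}. Bir\'o and
Cs\'aji~\cite{BC} studied the strict (or strong) core when agents choose
sets of neighbors in a graph, as they do in menu systems, and proved
that its non-emptiness is $\NP$-hard under lexicographic preferences.

The count in Lemma~\ref{lem:menu} resembles the classical budget
argument that places competitive allocations in the core~\cite{DS}, with
every asset priced at one. What this paper adds is its use to eliminate
monotonicity from swap systems, and the small reduction that this makes
possible.

Other work on Herlihy's model concerns the protocols themselves. Imoto
et al.~\cite{Imoto} reduced their space and local time complexity, and
Clark et al.~\cite{Clark} determined the digraphs for which ordinary
hashed time-lock contracts are enough.

%======================================================================
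\section{Conclusion}

We gave a short proof that $\SwapAtomic$ is $\SigmaTwoP$-complete. In a
menu system, counting arcs shows that a coalition can improve on menu
outcomes only by moving to other menu outcomes. The hardness argument
then comes down to reading a table with three rows, and it applies to
strongly connected digraphs in which each party has at most six trading
partners.

\end{document}
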